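\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
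\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Robust Overcomplete Tensor Decomposition\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to decompose a non-degenerate order-4 tensor of rank $n\le d^2$ over $\R^d$ with $\tO(d^4n^{\omega-2})\le\tO(d^{2\omega})$ arithmetic operations, up to condition numbers. This is the cost of polylogarithmically many products of matrices the size of the input. For well-conditioned components, the algorithm tolerates an adversarial perturbation of constant spectral norm and recovers \emph{every} component, with error linear in the perturbation.

The spectral algorithm of Hopkins, Schramm, and Shi (COLT'19) takes time $\tO(n^2d^3)\le\tO(d^7)$. It may miss some components unless the perturbation is polynomially small, and its error bound is the sixteenth root of the perturbation. Our result holds under their non-degeneracy condition, and also under the weaker condition of the FOOBI algorithm. Comparable recovery guarantees were previously known only through sum-of-squares semidefinite programming.
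\end{abstract}

\tableofcontents

\section{Introduction}

Many latent variable models have a fourth moment or cumulant tensor that is a sum of rank-one terms, one for each hidden parameter vector. Estimating such a model leads to the following problem. We receive
\[
 T=\sum_{i=1}^n a_i^{\ot4}+E\ \in(\R^d)^{\ot 4},
\]
where $a_1,\dots,a_n$ are unknown unit vectors and $E$ is an unknown error, and we must find the $a_i$ up to sign and order. The instance is \emph{overcomplete} if $n>d$, as happens when there are more sources than sensors or more dictionary atoms than coordinates. We measure the error by $\|E\|$, the spectral norm of its $d^2\times d^2$ reshaping. Each component has norm $1$ in this sense, so a small constant is the most that one can hope to tolerate.

Two algorithms are known to handle generic components, rank of order $d^2$, and errors near this scale. The sum-of-squares algorithm of Ma, Shi, and Steurer \cite{MSS16} finds all components with error linear in $\|E\|$, but it solves very large semidefinite programs. The spectral algorithm of Hopkins, Schramm, and Shi \cite{HSS19} runs in time $\tO(n^2d^3)$, but it finds only most of the components, and less accurately. We give an algorithm with recovery guarantees of the first kind that is polynomially faster than the second.

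\subsection{Our Results}

Write $f_i=a_i^{\ot2}$, and let $F\in\R^{d^2\times n}$ have columns $f_i$. On tensors of order $3$ or $4$, let $P_{23}$ exchange the second and third modes, and let $\Gamma=\frac12(\Id-P_{23})$. The map $\Gamma$ is an orthogonal projector that vanishes on symmetric tensors.

\begin{definition}\label{def:cond}
Let $\sigma,\nu\in(0,1]$ and $\mu\ge1$. Unit vectors $a_1,\dots,a_n$ are \emph{$(\sigma,\mu,\nu)$-conditioned} if
\[
 F^\top F\succeq\sigma\,\Id,\qquad \Big\|\sum_i a_i^{\ot3}(a_i^{\ot3})^\top\Big\|\le\mu,
\]
and \emph{at least one} of the following holds.
\begin{itemize}
\item[(N3)] $\|\Gamma y\|\ge\nu\|y\|$ whenever $y=\sum_i f_i\ot v_i$ with $v_i\perp a_i$ for each $i$.
\item[(N4)] $\|\Gamma y\|\ge\nu\|y\|$ whenever $y=\sum_{i,j}X_{ij}f_i\ot f_j$ with $X$ symmetric and $y\perp a_i^{\ot4}$ for each $i$.
\end{itemize}
\end{definition}

The parameters $\sigma$ and $\mu$ are those of \cite{HSS19}, and (N3) says precisely that their condition number $\kappa$ is at least $\nu$. Condition (N4) is a quantitative form of the assumption of the FOOBI algorithm \cite{LCC07}. It holds for some $\nu>0$ whenever (N3) does (apply Lemma~\ref{lem:ident}(b) with $G=F$). It also holds for almost all components when $n\le d^2/10$ \cite[Theorem 1.4]{MSS16}.

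Throughout, $\omega\in(2,3]$ is any number such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations.

\begin{theorem*}[Special case of Theorem~\ref{thm:main}]
Fix constants $\sigma,\mu,\nu$. There are a constant $c>0$ and a randomized algorithm with the following guarantee. Let $a_1,\dots,a_n\in\R^d$ be $(\sigma,\mu,\nu)$-conditioned, and let $T=\sum_ia_i^{\ot4}+E$ with $\|E\|\le\eta\le c$. Given $T$, $n$ and $\eta>0$, the algorithm uses $\tO(d^4n^{\omega-2})$ operations and returns $n$ unit vectors $\hat a_i$. With high probability, after reordering and changing signs,
\[
 \|\hat a_i-a_i\|\le O(\eta)\qquad\text{for every }i\in[n].
\]
\end{theorem*}

For comparison, the main theorem of \cite[Section 7]{HSS19} assumes $\|E\|\le\eps\sigma^7\kappa^2/\mu$. For parameters $\delta,\beta\in(0,1)$, it recovers $(1-\delta)n$ components to distance $O(\eps/(\delta\beta))^{1/16}$ in time
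\[
 \tO\big(nd^4/\sqrt\sigma+n^2d^3/\kappa+n^{2+O(\beta)}d^3/\beta\big).
\]
Theorem~\ref{thm:main} improves this in four ways.
\begin{enumerate}
\item \emph{Time.} For well-conditioned inputs with $n\approx d^2$, the exponent of $d$ falls from $7$ to $2\omega$. This is $6$ with schoolbook multiplication and less than $4.75$ by \cite{ADV25}. The bound on the matrix multiplication exponent in the recent preprint \cite{Ope26} gives $4.5+o(1)$. The input has size $d^4$.
\item \emph{Completeness.} All components are found at constant noise, with no factor $n^{O(\beta)}$ in the time. To find all components with the earlier theorem one needs $\delta<1/n$, and hence $\eps=O(1/n)$.
\item \emph{Accuracy.} The error is linear in the noise. This is optimal, since moving one component by $\eta/4$ changes the tensor by at most $\eta$.
\item \emph{Noise threshold.} We need only $\|E\|\le c\,\sigma^{3/2}\nu$, whatever the value of $\mu$, and (N4) may replace (N3).
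\end{enumerate}
We also show that the theorem applies, with absolute constants, to $n=o(d^2/\log d)$ random unit vectors (Corollary~\ref{cor:random}).

Our bounds count exact arithmetic operations, and the absolute constants are large. The general running time carries a factor $\sqrt\mu/(\sigma\nu)$, so on badly conditioned inputs it can exceed that of \cite{HSS19}.

\subsection{Related works}

Table~\ref{tab} lists the closest results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Assumption}&\textbf{Noise $\eta$}&\textbf{Finds}&\textbf{Error}&\textbf{Time}\\\hline
\cite{LCC07,BCPV19}&algebraic&$1/\poly(d)$&all&$\poly(d)\,\eta$&$\tO(n^3d^4)$\\\hline
\cite{MSS16}&algebraic&constant&all&$O(\eta)$&$\ge nd^{24}$\\\hline
\cite{SS17}&orthonormal&$1/\polylog d$&all&$O(\eta)$&$\tO(d^{2+\omega}+nd^4)$\\\hline
\cite{HSS19}&algebraic&$O(1/\log d)$&$0.99n$&$\tO(\eta^{1/16})$&$\tO(n^2d^3)$\\\hline
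this paper&algebraic&constant&all&$O(\eta)$&$\tO(d^4n^{\omega-2})$\\\hline
\end{tabular}
\caption{Order-4 decomposition with $\|E\|\le\eta$, treating each algorithm's condition numbers as constants. The first two running times are the estimates given in \cite{HSS19}.}\label{tab}
\end{table}

\paragraph{Iterative methods.}
Power iteration and gradient ascent have been analyzed for random overcomplete tensors from a suitable starting point \cite{AGJ17,GM17}. For the subspace power method, Kileel, Klock, and Pereira \cite{KKP21} show that second-order critical points of large enough value are near components, also under noise. Our algorithm needs no starting point.

\paragraph{Convex programs and spectral algorithms.}
Ma, Shi, and Steurer \cite{MSS16} round their relaxation by contracting a tensor with a Gaussian vector and conditioning on a large deviation in the direction of one component. Schramm and Steurer \cite{SS17} replace the relaxation, for orthonormal components, by two truncations. The first converts a spectral error bound into a Frobenius bound, and the second controls the variance of the contraction. Hopkins, Schramm, and Shi \cite{HSS19} reach the overcomplete case by lifting to order six, and they reuse the lifted object to undo whitening stably. Our rounding builds on all of these ideas. Ding et al.\ \cite{DdL22} obtain full recovery for random order-3 tensors by subtracting accurate estimates of the components. Their argument uses the randomness of the components.

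\paragraph{FOOBI.}
The linear system behind our lifting is due to De Lathauwer, Castaing, and Cardoso \cite{LCC07}. Bhaskara et al.\ \cite{BCPV19} prove that diagonalizing a random solution of it tolerates inverse-polynomial noise. Johnston, Lovitz, and Vijayaraghavan \cite{JLV23} extend the method to general varieties, and Dastidar, Weicht, and Wein \cite{DWW25} study the largest rank at which it works. What is new in our lifting is that the system is never formed, and that its error analysis has no dependence on the dimension or on $\|F\|$.

\section{Overview of algorithm}

\paragraph{The noiseless case.}
Suppose that $E=0$, and factor the square reshaping as $T=GG^\top$ with $G\in\R^{d^2\times n}$. Then $Gb_i=f_i$ for an unknown orthonormal basis $b_1,\dots,b_n$ of $\R^n$. Consider the map $\cL(X)=\Gamma(GXG^\top)$ on symmetric matrices. It vanishes at each $b_ib_i^\top$, and by non-degeneracy these matrices span its kernel. The projector to the kernel is therefore
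\begin{equation}\label{eq:Pi}
 \Pi(X)=\sum_i(b_i^\top Xb_i)\,b_ib_i^\top .
\end{equation}
A basis for the kernel is expensive to compute. However, a \emph{single} application of $\Pi$ to a random matrix gives a matrix whose eigenvectors are all of the $b_i$.

\paragraph{Lifting.}
With noise, we construct an operator $\cP$ within $O(\eps)$ of $\Pi$, where $\eps$ is the relative noise level. It is available only as a procedure, and we call one application of it a \emph{query}. The difficulty is that $\|G\|^2$ is at least about $n/d$. We keep this quantity out of the error by bounding the perturbation of $\cL$ only on the true kernel, and out of the time by preconditioning. A query then costs $\tO(1)$ matrix products.

\paragraph{Rounding.}
We can afford only $\tO(1)$ queries in total, so each must serve many components at once. There are three obstacles.

First, the noise in a random query can concentrate on a few directions. Truncating them, as in \cite{SS17,HSS19}, loses the components that overlap them. Subtracting the recovered components does not obviously help, because their errors can add up in spectral norm. We instead use the \emph{discarded subspace} to define the next problem. From this subspace we build a filter that restores every lost component almost entirely. The discarded dimension halves in each round. Errors do not accumulate, because each filter is built from the original $\cP$.

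Second, at constant noise, Gaussian rounding needs $n^{1+\Omega(1)}$ trials. We replace it by a tree of nested subspaces. A random contraction selects a smaller subspace, and further trials take place inside it, where they are cheaper. The thresholds grow geometrically with depth, which makes both the costs and the losses in accuracy summable.

Third, the tree gives each $b_i$ only to constant accuracy, and multiplying by $G$ would amplify that error. We perform a step of tensor power iteration for all components together, by superposing their queries with random signs. The same queries give the $f_i$ without amplification.

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:tools} fix notation and collect tools. Sections~\ref{sec:lift} and~\ref{sec:round} treat lifting and rounding, and Section~\ref{sec:main} derives the main theorem. Section~\ref{sec:random} bounds the condition numbers of random components.

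\section{Preliminaries}\label{sec:prelim}

\paragraph{Linear algebra.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. In (N3) and (N4), tensors are regarded as vectors. The space $\Sn$ of symmetric $n\times n$ matrices carries the Frobenius inner product. Calligraphic letters denote linear maps on $\Sn$. For these, $\|\cdot\|$ is the operator norm induced by $\|\cdot\|_F$, and $\|\cdot\|_{HS}^2$ is the sum of squared singular values. Given matrices $M_1,\dots,M_\ell$ and $h\in\R^\ell$, we write $M(h)=\sum_sh_sM_s$.

\paragraph{Tensor manipulations.}
We identify $\R^{d^2}$ with $d\times d$ matrices, and 4-tensors with $d^2\times d^2$ matrices whose rows are indexed by the first two modes. Thus $f_i=a_ia_i^\top$ and $T=FF^\top+E$.

\paragraph{Conventions.}
We count exact real arithmetic operations, square roots, comparisons, and Gaussian samples. We assume $d\ge2$. The notation $\tO$ hides factors polylogarithmic in $d\mu/(\sigma\nu\eps)$. The letter $C$ denotes absolute constants that may change from line to line. An event holds \emph{with high probability} if its failure probability can be made at most $(\eps/d)^K$, for any desired constant $K$, by adjusting constants in the algorithm.

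\section{Tools for analysis and implementation}\label{sec:tools}

\subsection{Perturbation and concentration}

We need a perturbation bound for matrix factors in which the largest singular value does not appear.

\begin{lemma}\label{lem:factor}
Let $F,G$ have the same shape, with $F^\top F\succeq\sigma\Id$ and $\|GG^\top-FF^\top\|\le\eta$. Then $\|GB-F\|\le4\eta/\sqrt\sigma$ for some orthogonal matrix $B$.
\end{lemma}
\begin{proof}
By the polar decomposition, choose $B$ so that $F^\top GB$ is symmetric and positive semidefinite. Put $\Delta=GB-F$, $S=GB+F$ and $E'=GG^\top-FF^\top$. Then $S^\top S\succeq\sigma\Id$, the matrix $S^\top\Delta$ is symmetric, and $\Delta S^\top+S\Delta^\top=2E'$. Multiplying on the right by $S$ gives $\Delta S^\top S+SS^\top\Delta=2E'S$. By differentiating $e^{-tSS^\top}\Delta e^{-tS^\top S}$ we obtain
\[
 \Delta=2\int_0^\infty e^{-tSS^\top}E'S\,e^{-tS^\top S}\,dt .
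\]
Now $\|Se^{-tS^\top S}\|\le\sup_{s\ge\sigma}\sqrt s\,e^{-ts}\le(et)^{-1/2}e^{-t\sigma/2}$. The last function has integral $\sqrt{2\pi/(e\sigma)}\le2/\sqrt\sigma$.
\end{proof}

\begin{fact}[Gaussian series {\cite[Section 4]{Tro12}}]\label{fact:gauss}
Let $M$ be a linear combination of fixed symmetric $m\times m$ matrices with independent standard Gaussian coefficients. If $\E M^2\preceq\Id$, then $\E\Tr e^{tM}\le me^{t^2/2}$. Consequently, for $t>0$, the expected number of eigenvalues that are at least $t$ is at most $me^{-t^2/2}$, and $\Pr(\|M\|\ge t)\le2me^{-t^2/2}$.
\end{fact}

We also use the standard bound
\begin{equation}\label{eq:chi}
 \Pr\Big(\big|\sqrt{\chi_\ell^2/\ell}-1\big|>\theta\Big)\le2e^{-\Omega(\theta^2\ell)}\qquad(0<\theta<1).
\end{equation}

\subsection{Efficient implementation}

\begin{fact}[Dense linear algebra]\label{fact:dense}
Inverses, QR factorizations and Cholesky factorizations of $m\times m$ matrices take $O(m^\omega)$ operations (see \cite{DDH07}). Given a symmetric $m\times m$ matrix $M$ and $\xi\in(0,\frac12)$, one can compute an orthogonal $U$ and a diagonal $\Lambda$ with $\|M-U\Lambda U^\top\|\le\xi\|M\|$ in $O(m^\omega\polylog(m/\xi))$ operations \cite{Sob25}.
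\end{fact}

The routine of \cite{Sob25} returns a nearly orthogonal matrix. Running it at polynomially higher precision and orthonormalizing gives the form above. See \cite{BGKS23} for an earlier randomized diagonalization algorithm. By splitting into $n\times n$ blocks, a matrix product with dimensions $d^2,d^2,n$, in any order, takes $O(d^4n^{\omega-2})$ operations. The same bound covers orthonormalizing $n$ vectors in $\R^{d^2}$.

\begin{definition}
A \emph{$(t,\xi)$-cut} of a symmetric matrix $M$ is the span of the eigenvectors with eigenvalue greater than $t$ of some symmetric $M'$ with $\|M'-M\|\le\xi$.
\end{definition}

Unit vectors in a cut satisfy $x^\top Mx\ge t-\xi$, and unit vectors orthogonal to it satisfy $x^\top Mx\le t+\xi$. Fact~\ref{fact:dense} computes an orthonormal basis of a cut without any eigenvalue gap. In all our uses $\|M\|/\xi\le\poly(d/\eps)$ with high probability, so the cost is $\tO(m^\omega)$.

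\begin{fact}[Preconditioned Chebyshev iteration; see {\cite[Chapter 12]{Saa03}}]\label{fact:cheb}
Let $\cA,\cB$ be positive definite with $\alpha\cB\preceq\cA\preceq\beta\cB$, and let $\xi\in(0,\frac12)$. There is an explicit polynomial $p$ of degree $O(\sqrt{\beta/\alpha}\log(1/\xi))$, depending only on $\alpha,\beta,\xi$, such that $\cJ=p(\cB^{-1}\cA)\cB^{-1}$ is self-adjoint and $(1-\xi)\cA^{-1}\preceq\cJ\preceq\cA^{-1}$. Applying $\cJ$ takes $O(1+\deg p)$ applications of $\cA$ and $\cB^{-1}$.
\end{fact}

\begin{lemma}[Step polynomials]\label{lem:step}
For $\theta,\xi\in(0,\frac12)$ there is a polynomial $\phi=\phi_{\theta,\xi}$ of degree $k=O(\theta^{-1}\log(1/\xi))$ that maps $[0,1]$ into $[0,1]$, is at most $\xi$ on $[0,\theta]$, and is at least $1-\xi$ on $[2\theta,1]$. If $0\preceq\cM,\cM'\preceq\Id$, then $\|\phi(\cM)-\phi(\cM')\|\le k2^k\|\cM-\cM'\|$.
\end{lemma}
\begin{proof}
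Take $\phi(x)=\sum_{j\ge3\theta k/2}\binom kjx^j(1-x)^{k-j}$. The scalar bounds are Chernoff bounds for a binomial variable. For the last claim, replace the $k$ factors of each summand one at a time.
\end{proof}

\section{Lifting}\label{sec:lift}

In this section $a_1,\dots,a_n$ are $(\sigma,\mu,\nu)$-conditioned, $\eps>0$ is below a sufficiently small absolute constant, and
\[
 \gamma=\sigma\nu,\qquad \|E\|\le\eta:=\eps\sigma^{3/2}\nu .
\]
We first average the matrix $T$ with its transpose and project its rows and columns to symmetric $d\times d$ matrices. This takes $O(d^4)$ operations, preserves $FF^\top$, and does not increase $\|E\|$.

\begin{algorithm}[\textsc{lift}]\label{alg:lift}
\emph{Input:} $T,n,\sigma,\mu,\nu,\eps$.
\begin{enumerate}
\item Draw a standard Gaussian matrix $\Omega\in\R^{d^2\times n}$. Let $U$ be an orthonormal basis for the columns of $T^j\Omega$, where $j=\lceil C\log(d/\eta)\rceil$. Factor $U^\top TU=RR^\top$ and set $G=UR$.
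\item Let $\lambda=c_0^2\gamma^2/3$, with $c_0$ from Lemma~\ref{lem:ident}. Define maps on $\Sn$ by
\[
 \cL X=\Gamma(GXG^\top),\qquad \cA=\Id+\cL^*\cL/\lambda,\qquad \cB X=G^\top G\,X\,G^\top G .
\]
\item Let $\phi=\phi_{1/4,\,\eps/n}$, with $k$ as in Lemma~\ref{lem:step}. Let $\cJ$ be the approximation to $\cA^{-1}$ from Fact~\ref{fact:cheb}, using the bounds \eqref{eq:precond} and $\xi=\eps/(nk2^k)$.
\end{enumerate}
\emph{Output:} $G$, and a procedure that applies $\cP=\phi(\cJ)$.
\end{algorithm}

The next two lemmas give the accuracy and the cost of \textsc{lift}. They rest on estimates proved in Sections~\ref{sec:ident} and~\ref{sec:robust}.

\begin{lemma}[Correctness of \textsc{lift}]\label{lem:lift}
With high probability, $0\preceq\cP\preceq\Id$, and there is an orthonormal basis $b_1,\dots,b_n$ of $\R^n$ such that for all $X\in\Sn$,
\begin{align}
 \Big\|\cP X-\sum_i(b_i^\top Xb_i)\,b_ib_i^\top\Big\|_F&\le C\eps\|X\|_F,\label{eq:R1}\\
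 \Big\|G\cdot\cP X-\sum_i(b_i^\top Xb_i)\,f_ib_i^\top\Big\|_F&\le C\eps\|X\|_F.\label{eq:R2}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:G} gives an orthogonal $B$ with $\|GB-F\|\le12\eps\gamma$. Let $b_i$ be its columns. The definitions in steps 2 and 3 respect orthogonal changes of basis in $\R^n$, so for the analysis we may take $B=\Id$.

Since $0\preceq\cJ\preceq\cA^{-1}\preceq\Id$, we have $0\preceq\cP\preceq\Id$. Let $\cP_*$ be the spectral projector in Lemma~\ref{lem:kernel}. By that lemma, the eigenvalues of $\cA^{-1}$ are at least $\frac12$ on the image of $\cP_*$ and at most $\frac14$ on its complement. Hence Lemma~\ref{lem:step} gives
\[
 \|\cP-\cP_*\|\le\|\phi(\cJ)-\phi(\cA^{-1})\|+\|\phi(\cA^{-1})-\cP_*\|\le2\eps/n .
\]
As $\|G\|\le\sqrt n+1$, both estimates follow from those for $\cP_*$ in Lemma~\ref{lem:kernel}.
\end{proof}

\begin{lemma}[Running time of \textsc{lift}]\label{lem:lifttime}
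Computing $G$ takes $\tO(d^4n^{\omega-2})$ operations. Each application of $\cP$ takes $\tO(\sqrt\mu\,\gamma^{-1}d^4n^{\omega-2})$ operations.
\end{lemma}
\begin{proof}
Step 1 consists of $\tO(1)$ products and factorizations. Applying $\cA$ or $\cB^{-1}$ takes $O(d^4n^{\omega-2})$ operations. Note that $\ip{X,\cB X}=\|GXG^\top\|_F^2$. On the event of Lemma~\ref{lem:G}, the least singular value of $G$ is at least $\sqrt\sigma/2$, so $\|X\|_F\le4\sigma^{-1}\|GXG^\top\|_F$. Also $\|\cL X\|_F\le\|GXG^\top\|_F$. These two facts give the upper bound in
\begin{equation}\label{eq:precond}
 (C\mu)^{-1}\,\cB\preceq\cA\preceq C\gamma^{-2}\,\cB,
\end{equation}
and Lemma~\ref{lem:ident}(c) gives the lower bound. Thus $\cJ$ needs $\tO(\sqrt\mu/\gamma)$ iterations, and $\cP$ needs $k=\tO(1)$ applications of $\cJ$.
\end{proof}

\subsection{Algebraic identifiability argument}\label{sec:ident}

We work in the basis where $B=\Id$, so that $\Pi$ from \eqref{eq:Pi} is the projector to diagonal matrices. Define a norm on $\Sn$ by
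\[
 |X|_G=\|X\|_F+\|GX\|_F+\mu^{-1/2}\|GXG^\top\|_F .
\]

\begin{lemma}[Identifiability]\label{lem:ident}
There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that the columns of $G$ are symmetric $d\times d$ matrices and that $\Delta=G-F$ has $\|\Delta\|\le12\eps\gamma$. Then:
\begin{itemize}
\item[(a)] $\|\cL D\|_F\le36\eps\gamma\|D\|_F$ for diagonal $D$;
\item[(b)] $\|\cL X\|_F\ge c_0\gamma\|X\|_F$ for $X\in\Sn$ with zero diagonal;
\item[(c)] $|X|_G\le C\big(\|X\|_F+\|\cL X\|_F/\gamma\big)$ for all $X\in\Sn$.
\end{itemize}
\end{lemma}
\begin{proof}
The least singular value of $G$ is at least $\sqrt\sigma/2$. For diagonal $D$ we have $\|FD\|_F=\|D\|_F$, and so $\|GD\|_F\le2\|D\|_F$. Therefore
\[
 \|GDG^\top-FDF^\top\|_F\le\|\Delta\|\big(\|GD\|_F+\|FD\|_F\big)\le36\eps\gamma\|D\|_F .
\]
The tensor $FDF^\top=\sum_ia_i^{\ot3}\ot D_{ii}a_i$ is symmetric and has Frobenius norm at most $\sqrt\mu\|D\|_F$. This proves (a), and it shows that $|D|_G\le5\|D\|_F$.

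We claim that the diagonal matrices have a linear complement $W$ in $\Sn$ such that
\begin{equation}\label{eq:W}
 |X|_G\le C\|\cL X\|_F/\gamma\qquad\text{for all }X\in W .
\end{equation}

\emph{Proof of the claim under (N4).} Let $W$ consist of those $X$ for which $y=FXF^\top$ is orthogonal to every $a_i^{\ot4}$. It is a complement because $X\mapsto y$ is injective. Write $G=(\Id+\Theta)F$ with $\Theta=\Delta(F^\top F)^{-1}F^\top$, so that $\|\Theta\|\le12\eps\nu$. Then
\[
 \|GXG^\top-y\|_F\le3\|\Theta\|\,\|y\|_F\le\tfrac\nu2\|y\|_F .
\]
For $X\in W$ it follows that $\|\cL X\|_F\ge\frac\nu2\|y\|_F\ge\frac\nu4\|GXG^\top\|_F$. Since $|X|_G\le7\sigma^{-1}\|GXG^\top\|_F$, we get \eqref{eq:W}.

\emph{Proof of the claim under (N3).} Put $Y=GX$, and regard its columns $Y_i$ as symmetric $d\times d$ matrices. Let $W$ consist of those $X$ with $a_i^\top Y_ia_i=0$ for all $i$. For diagonal $X$ the $i$-th of these functionals equals $X_{ii}\ip{Ge_i,f_i}$, and $\ip{Ge_i,f_i}>0$. So $W$ is a complement. For $X\in W$, write
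\[
 GXG^\top=y_0+y_1+\Delta Y^\top,\qquad y_0=\sum_ia_i^{\ot3}\ot Y_ia_i,\qquad y_1=\sum_if_i\ot(\Id-a_ia_i^\top)Y_i .
\]
Here $\Gamma y_0=0$ and $\|y_0\|_F\le\sqrt\mu\|Y\|_F$. Applying (N3) for each value of the fourth index gives $\|\Gamma y_1\|_F\ge\nu\|y_1\|_F$. Because $Y_i$ is symmetric and $a_i^\top Y_ia_i=0$, we have $\|Y_ia_i\|^2\le\frac12\|Y_i\|_F^2$. Thus
\[
 \|y_1\|_F^2\ge\sigma\sum_i\|(\Id-a_ia_i^\top)Y_i\|_F^2\ge\tfrac\sigma2\|Y\|_F^2 .
\]
It follows that $\|\Delta Y^\top\|_F\le\frac\nu2\|y_1\|_F$, and so $\|\cL X\|_F\ge\frac\nu2\|y_1\|_F$. Together with $\|X\|_F\le2\sigma^{-1/2}\|Y\|_F$, the same estimates bound each term of $|X|_G$ by $C\|y_1\|_F/\sigma$. This gives \eqref{eq:W}.

Now write an arbitrary $X\in\Sn$ as $D+X'$, with $D$ diagonal and $X'\in W$. By \eqref{eq:W} and (a),
\[
 |X'|_G\le C\|\cL X\|_F/\gamma+C\eps\|D\|_F,\qquad\text{while}\qquad \|D\|_F\le\|X\|_F+|X'|_G .
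\]
For small $\eps$ these yield $|X'|_G\le C(\|\cL X\|_F/\gamma+\eps\|X\|_F)$. Adding $|D|_G\le5\|D\|_F$ proves (c). If $X$ has zero diagonal, then $\|X\|_F\le\|X-D\|_F\le|X'|_G$, and absorbing the term $C\eps\|X\|_F$ proves (b).
\end{proof}

\subsection{Robustness arguments}\label{sec:robust}

\begin{lemma}\label{lem:G}
With high probability, step 1 of Algorithm~\ref{alg:lift} returns a matrix $G$ with symmetric columns such that $\|GB-F\|\le12\eps\gamma$ for some orthogonal $B$.
\end{lemma}
\begin{proof}
The columns of $G$ lie in the image of $T$, so they are symmetric. By Weyl's inequality, $T$ has $n$ eigenvalues that are at least $\sigma-\eta\ge2\eta$, and the others lie in $[-\eta,\eta]$. Let $U_*$ be an orthonormal basis of the top $n$-dimensional eigenspace. The tangent of the largest angle between the spans of $U$ and $U_*$ is at most $2^{-j}\|\Omega\|\,\|(U_*^\top\Omega)^{-1}\|$. Since $U_*^\top\Omega$ is a square Gaussian matrix, this is at most $\eta/(2n+2)$ with high probability. Using $\|T\|\le n+1$ and $GG^\top=UU^\top TUU^\top$, we get
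\[
 \|GG^\top-FF^\top\|\le\eta+\|U_*U_*^\top TU_*U_*^\top-T\|+\|E\|\le3\eta .
\]
The same bound shows that $U^\top TU$ is positive definite, so the factorization in step 1 exists. Lemma~\ref{lem:factor} now gives $\|GB-F\|\le12\eta/\sqrt\sigma=12\eps\gamma$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Under the hypotheses of Lemma~\ref{lem:ident}, the lowest $n$ eigenvalues of $\cL^*\cL$ are at most $\lambda$ and the others are at least $3\lambda$. The projector $\cP_*$ to the lowest $n$ eigenvectors satisfies $\|\cP_*-\Pi\|\le C\eps$, and $\|G\cdot\cP_*X-F\cdot\Pi X\|_F\le C\eps\|X\|_F$ for all $X\in\Sn$.
\end{lemma}
\begin{proof}
By parts (a) and (b) of Lemma~\ref{lem:ident} and the min-max principle, $\cL$ has $n$ singular values at most $36\eps\gamma\le\sqrt\lambda$, and the others are at least $c_0\gamma=\sqrt{3\lambda}$. For diagonal $D$ we therefore have
\[
 c_0\gamma\|(\Id-\cP_*)D\|_F\le\|\cL D\|_F\le36\eps\gamma\|D\|_F .
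\]
The two projectors have equal rank, so $\|\cP_*-\Pi\|=\|(\Id-\cP_*)\Pi\|\le C\eps$.

Let $X'=\cP_*X-\Pi X$. Then $\|X'\|_F\le C\eps\|X\|_F$ and $\|\cL X'\|_F\le72\eps\gamma\|X\|_F$. Part (c) gives $\|GX'\|_F\le C\eps\|X\|_F$. Finally, $\|(G-F)\cdot\Pi X\|_F\le12\eps\|X\|_F$.
\end{proof}

\section{Rounding}\label{sec:round}

We now recover all components from a polylogarithmic number of queries to $\cP$.

\begin{lemma}\label{lem:round}
There is an absolute constant $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. Let $a_1,\dots,a_n$ be unit vectors with $n\le d^2$, and let $b_1,\dots,b_n$ be an orthonormal basis of $\R^n$. Suppose that $0\preceq\cP\preceq\Id$ and $G$ satisfy \eqref{eq:R1} and \eqref{eq:R2} with $\eps$ in place of $C\eps$. Then with $\tO(1)$ queries to $\cP$ and $\tO(d^4n^{\omega-2})$ further operations, one can compute unit vectors $\hat a_1,\dots,\hat a_n$ such that, with high probability and up to order and signs, $\|\hat a_i-a_i\|\le C\eps$ for all $i$.
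\end{lemma}

The proof has four parts, which we assemble in Section~\ref{sec:together}. It uses absolute constants $\delta$ and $\theta$. First $\delta\le10^{-3}$ is chosen, in Section~\ref{sec:together}. Then $\theta\le\delta/2$ is taken small in terms of $\delta$, and then $\eps_0\le\theta^2/10$. We put $\ell=\lceil C\theta^{-2}\log(d/\eps)\rceil$, so that the deviation in \eqref{eq:chi} is at most $\theta$ with high probability. The projector $\Pi$ is given by \eqref{eq:Pi}.

\subsection{Exposing every component}

\begin{definition}
A family $A_1,\dots,A_\ell\in\Sn$ is \emph{bounded} if $\sum_sA_s^2\preceq\Id$. It \emph{exposes} a unit vector $b$ if $\|A(q)-bb^\top\|\le\delta$ for some unit vector $q\in\R^\ell$.
\end{definition}

\begin{algorithm}[\textsc{expose}]\label{alg:expose}
Start with the projector $Z=\Id_n$, and repeat while $Z\ne0$:
\begin{enumerate}
\item Define $\cZ X=\frac12(ZX+XZ)$, $\cM=\cP\cZ\cP$ and $\cX=\cP\phi(\cM)$, where $\phi=\phi_{\theta,\,\theta/(10n)}$.
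\item Draw independent standard Gaussians $g_1,\dots,g_\ell$ in $\Sn$, and compute $N_s=\ell^{-1/2}\cX g_s$.
\item Let $Z'$ project to a $(1+7\theta,\theta)$-cut of $\sum_sN_s^2$, and let $Q=\Id-Z'$.
\item Output the family $A_s=QN_sQ/(1+4\theta)$, and replace $Z$ by $Z'$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:expose}
With high probability, \textsc{expose} stops after at most $1+\log_2n$ rounds, all its families are bounded, and each $b_i$ is exposed by at least one of them. It uses $\tO(1)$ queries and $\tO(n^\omega)$ further operations.
\end{lemma}
\begin{proof}
Consider one round, conditioned on the past. Let $m$ and $m'$ be the ranks of $Z$ and $Z'$. Put $z_i=\|Zb_i\|^2$ and $z_i'=\|Z'b_i\|^2$. By the definition of a cut, a unit vector $x$ satisfies
\begin{equation}\label{eq:cut}
 \sum_s\|N_sx\|^2\ge(1+2\theta)^2\ \text{ if }Z'x=x,\qquad \sum_s\|N_sx\|^2\le(1+4\theta)^2\ \text{ if }Qx=x .
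\end{equation}
The second inequality shows that the family is bounded.

\emph{The filter.} We have $0\preceq\cM\preceq\Id$ and $\|\cM-\Pi\cZ\Pi\|\le2\eps$. The operator $\Pi\cZ\Pi$ has eigenvectors $b_ib_i^\top$ with eigenvalues $z_i$, and it vanishes on their orthogonal complement. Since $\sum_iz_i=m$, Weyl's inequality shows that at most $2m/\theta$ eigenvalues of $\cM$ exceed $\theta$. Hence $\|\phi(\cM)\|_{HS}^2\le3m/\theta$. Also $\|(\Id-\Pi)\cP\|\le\eps$, so
\begin{equation}\label{eq:HS}
 \|\cX\|\le1,\qquad\|(\Id-\Pi)\cX\|_{HS}^2\le3\eps^2m/\theta .
\end{equation}
Next suppose that $z_i\ge3\theta$. Since $\|\cM(b_ib_i^\top)-z_ib_ib_i^\top\|_F\le2\eps$, the part of $b_ib_i^\top$ in the eigenspaces of $\cM$ below $2\theta$ has norm at most $2\eps/\theta$. Therefore
\begin{equation}\label{eq:restore}
 \|\cX(b_ib_i^\top)-b_ib_i^\top\|_F\le2\eps/\theta+\theta/10+\eps\le\theta .
\end{equation}

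\emph{The rank halves.} Write $N_s=D_s+R_s$ with $D_s=\Pi N_s$. In the basis $(b_i)$ the matrix $D_s$ is diagonal, with centered Gaussian entries of variance at most $1/\ell$. By \eqref{eq:chi}, $\sum_sD_s^2\preceq(1+\theta)^2\Id$ with high probability. The sum $\sum_s\|R_s\|_F^2$ is a combination of at most $n^2$ variables of law $\chi^2_\ell/\ell$, weighted by the squared singular values of $(\Id-\Pi)\cX$. By \eqref{eq:chi} and \eqref{eq:HS}, it is at most $4\eps^2m/\theta$ with high probability. Now \eqref{eq:cut} and the triangle inequality give
\[
 (1+2\theta)\sqrt{m'}\le\Big(\sum_s\|N_sZ'\|_F^2\Big)^{1/2}\le(1+\theta)\sqrt{m'}+2\eps\sqrt{m/\theta}.
\]
Thus $m'\le4\eps^2m/\theta^3\le m/2$. This bounds the number of rounds, and hence the cost.

\emph{Exposure.} Each $z_i$ equals $1$ at the start and $0$ at the end. So for each $i$ there is a round with $z_i\ge3\theta>z_i'$. We show that this round exposes $b_i$. Since $Q$ depends on the samples, we need an estimate that is uniform over its possible values.

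Fix any $i$ with $z_i\ge3\theta$. Put $X=\cX(b_ib_i^\top)$ and $p_s=\ell^{-1/2}\ip{g_s,b_ib_i^\top}$. Then $N_s=p_sX+N_s^\circ$, where the matrices $N_s^\circ$ are independent of $p$. Let
\[
 S=\Id+\sum_s(N_s^\circ)^2,\qquad Y_s=S^{-1/2}N_s^\circ S^{-1/2}.
\]
Since $S^{-1}\preceq\Id$, we have $\sum_sY_s^2\preceq\Id$. Condition on the $N_s^\circ$ and apply Fact~\ref{fact:gauss} and \eqref{eq:chi}. With high probability, $\|Y(p)\|\le\theta$ and $|\,\|p\|-1|\le\theta$. On this event,
\[
 |x^\top N^\circ(p)x|\le\theta\,x^\top Sx\qquad\text{for all }x\in\R^n .
\]
If $x$ is a unit vector with $Qx=x$, then \eqref{eq:cut} gives $(\sum_s\|N_s^\circ x\|^2)^{1/2}\le1+4\theta+\|p\|\le3$, so $x^\top Sx\le10$. Hence $\|QN^\circ(p)Q\|\le10\theta$. For $q=p/\|p\|$ we have
\[
 (1+4\theta)A(q)=\|p\|\,QXQ+QN^\circ(p)Q/\|p\| ,
\]
and \eqref{eq:restore} yields $\|A(q)-Qb_ib_i^\top Q\|\le C\theta$. If also $z_i'<3\theta$, then $\|Qb_ib_i^\top Q-b_ib_i^\top\|\le2\sqrt{3\theta}$. For small enough $\theta$ the total error is at most $\delta$. A union bound over indices and rounds finishes the proof.
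\end{proof}

\subsection{Recovering candidate whitened components}

Let $L_0$ be a constant that is sufficiently large in terms of $\delta$. For $j\ge0$ set
\[
 L_j=1.1^jL_0,\quad t_j=\sqrt{2L_j},\quad k_j=\lfloor e^{1.5L_j}\rfloor,\quad m_0=n,\quad m_{j+1}=1+\lfloor m_je^{-0.9L_j}\rfloor .
\]
For a subspace $V\subseteq\R^n$, let $A_s^V$ be the compression of $A_s$ to $V$. Compressions of a bounded family are bounded.

\begin{algorithm}[\textsc{search}]\label{alg:search}
\emph{Input:} a bounded family $A_1,\dots,A_\ell$. Build a tree of subspaces, with root $\R^n$ at depth $0$. Call a one-dimensional node a \emph{leaf}. At any other node $V$, of depth $j$, perform $k_j$ independent trials:
\begin{enumerate}
\item Draw $h\sim\mathcal N(0,\Id_\ell)$ and compute a $(t_j,1)$-cut $V'\subseteq V$ of $A^V(h)$.
\item If $1\le\dim V'\le m_{j+1}$, make $V'$ a child of $V$.
\end{enumerate}
Each node stores its compressed family, and an orthonormal basis written in the coordinates of its parent.
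\end{algorithm}

\begin{lemma}\label{lem:search}
The tree has $O(n^\omega)$ leaves and is built in $\tO(n^\omega)$ operations. If the family exposes $b$, then with probability at least $\frac12$ some leaf is spanned by a unit vector $x$ with $\ip{x,b}^2\ge1-3\delta$.
\end{lemma}
\begin{proof}
\emph{Cost.} Let $\Sigma_j=L_0+\dots+L_{j-1}$, so that $\Sigma_{j+1}=L_0+1.1\Sigma_j$. By induction, $m_j\le\frac32+ne^{-0.9\Sigma_j}$. Trials occur at depth $j$ only if $m_j\ge2$, and in that case $m_j\le4ne^{-0.9\Sigma_j}$. In particular the tree is finite. There are at most $e^{1.5\Sigma_{j+1}}$ trials at depth $j$, each costing $\tO(m_j^\omega)$. Since $\omega\ge2$,
\begin{equation}\label{eq:cost}
 \sum_{j:\,m_j\ge2}e^{1.5\Sigma_{j+1}}m_j^\omega\le4^\omega e^{1.5L_0}n^\omega\sum_je^{(1.65-1.8)\Sigma_j}=O(n^\omega).
\end{equation}
This also bounds the number of leaves.

\emph{One level.} Let $q$ witness that $b$ is exposed, and let $\val(V)$ be the top eigenvalue of $A^V(q)$. Then $\val(\R^n)\ge1-\delta$. For every $V$, all other eigenvalues of $A^V(q)$ are at most $\delta$, and $\|A^V(q)\|\le1$ by boundedness.

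Consider a node $V$ of depth $j$ that is not a leaf and has $\val(V)\ge1-2\delta$. Let $x$ be a top unit eigenvector of $A^V(q)$, and abbreviate $t=t_j$, $L=L_j$. In a trial, write $h=\tau q+h'$ with $h'\perp q$. Then $\tau$ and $h'$ are independent, and $\E A^V(h')^2\preceq\Id$. Call the trial \emph{good} if
\begin{itemize}
\item[(i)] $1.2t\le\tau\le1.21t$;
\item[(ii)] $\|A^V(h')x\|\le2$;
\item[(iii)] at most $m_je^{-0.9L}$ eigenvalues of $A^V(h')$ are at least $0.98t$.
\end{itemize}
By Markov's inequality, (ii) has probability at least $\frac34$. So does (iii), because the expected count is at most $m_je^{-0.96L}$ by Fact~\ref{fact:gauss}. Event (i) has probability at least $2e^{-1.47L}$ when $L_0$ is large. Thus a trial is good with probability at least $e^{-1.47L}$. The probability that none of the $k_j$ trials is good is at most $\exp(-\frac12e^{0.03L_j})\le2^{-j-2}$.

Take a good trial, and let $M'$ be the matrix that defines its cut $V'$. Intersect $x^\perp$ with the span of the eigenvectors of $A^V(h')$ whose eigenvalues are below $0.98t$. By (iii), this subspace has codimension at most $m_{j+1}$ in $V$. On its unit vectors, the quadratic form of $M'$ is at most $1.21\delta t+0.98t+1\le t$. Hence $\dim V'\le m_{j+1}$.

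By (i) and (ii), $\|M'x-\tau\val(V)x\|\le3$ and $\tau\val(V)\ge1.1t$. The part of $x$ orthogonal to $V'$ therefore has norm $\beta\le30/t<1$. So $V'$ is nonzero, and it is a child of $V$. The normalized projection $x'$ of $x$ to $V'$ has $\ip{x',x}^2=1-\beta^2$. Since $x$ is an eigenvector of $A^V(q)$,
\[
 \val(V')\ge(1-\beta^2)\val(V)-\beta^2\ge\val(V)-900/L_j .
\]

\emph{All levels.} We have $\sum_j900/L_j=9900/L_0\le\delta$. So the condition $\val(V)\ge1-2\delta$ persists as we follow the first good trial at each node. With probability at least $1-\sum_j2^{-j-2}=\frac12$, this path reaches a leaf. Its unit vector $x$ has $x^\top A(q)x\ge1-2\delta$, and so $\ip{x,b}^2\ge1-3\delta$.
\end{proof}

\subsection{Testing candidate components}

The tree may have too many leaves to write them all in the coordinates of $\R^n$. We therefore test them where they are, and remove duplicates on the way back to the root.

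\begin{algorithm}[\textsc{test}]\label{alg:test}
\emph{Input:} a tree built by \textsc{search}.
\begin{enumerate}
\item Draw fresh standard Gaussians $g_1,\dots,g_\ell\in\Sn$. Compute $H_s=\ell^{-1/2}\cP g_s$, and compress these matrices down the tree.
\item Accept a leaf with unit vector $x$ if its \emph{score} $(\sum_s(x^\top H_sx)^2)^{1/2}$ is at least $1-4\delta$. Its list is $\{x\}$ if it is accepted, and empty otherwise.
\item At each other node, start with an empty list and process the children in turn. Convert the child's list to the node's coordinates. Append those of its vectors whose inner product with every vector already listed is at most $\frac12$ in absolute value.
\end{enumerate}
\emph{Output:} the list at the root.
\end{algorithm}

Say that a unit vector \emph{represents} $i$ if it is within $\sqrt{10\delta}$ of $b_i$ or $-b_i$.

\begin{lemma}\label{lem:test}
With high probability the following hold. Every output vector represents an index, and no index is represented twice. If some leaf has $\ip{x,b_i}^2\ge1-3\delta$, then $i$ is represented. The algorithm uses $\ell$ queries and $\tO(n^\omega)$ further operations.
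\end{lemma}
\begin{proof}
Condition on the tree. The score of $x$ has the law of $\|\cP(xx^\top)\|_F\sqrt{\chi^2_\ell/\ell}$. With high probability, at every leaf it is within $\theta+\eps\le\delta$ of
\[
 \|\Pi(xx^\top)\|_F=\Big(\sum_i\ip{x,b_i}^4\Big)^{1/2}\in[\alpha^2,\alpha],\qquad\text{where }\alpha=\max_i|\ip{x,b_i}| .
\]
So a leaf with $\alpha^2\ge1-3\delta$ is accepted. Conversely, an accepted leaf has $\alpha\ge1-5\delta$, and so it represents an index.

Since $\sqrt{10\delta}\le0.1$, the absolute inner product of two representatives is at least $0.98$ if their indices agree and at most $0.2$ otherwise. By induction, the list at $V$ has exactly one vector for each index represented by an accepted leaf below $V$. For such an index, the projection of $b_i$ to $V$ has squared norm at least $\frac12$. So the list has at most $2\dim V$ vectors. At a node of depth $j$, processing a child thus takes $O(\ell)$ matrix products of size $O(m_j)$, including the compressions in step 1. Now apply \eqref{eq:cost}.
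\end{proof}

\subsection{Extracting components from the whitened vectors}

Let $w_i=(b_i,f_i)\in\R^{n+d^2}$, so that $\|w_i\|^2=2$. Let $\cR X$ be the matrix obtained by stacking $\cP X$ on $G\cdot\cP X$. Our hypotheses give
\begin{equation}\label{eq:stack}
 \Big\|\cR X-\sum_i(b_i^\top Xb_i)\,w_ib_i^\top\Big\|_F\le2\eps\|X\|_F .
\end{equation}
This inequality is unchanged if both $b_i$ and $w_i$ are negated. We may therefore assume that our estimate $x_i$ is near $b_i$, at the price that the second block of $w_i$ is $\pm f_i$.

\begin{algorithm}[\textsc{extract}]\label{alg:extract}
\emph{Input:} unit vectors $x_1,\dots,x_n$ and a radius $r$. Let $K$ be a large constant. Start with $I=[n]$, and repeat while $I\neq\emptyset$:
\begin{enumerate}
\item Let $Z$ project to a $(5,1)$-cut of $\sum_{i\in I}x_ix_i^\top$. Let $J=\{i\in I:\|Zx_i\|\le4r\}$. For $i\in J$, let $u_i$ be the normalization of $(\Id-Z)x_i$.
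\item A \emph{probe} draws independent uniform signs $\zeta_j$ and uses one query to compute the vectors
\[
 \zeta_i\,\cR\Big(\sum_{j\in J}\zeta_ju_ju_j^\top\Big)u_i\qquad(i\in J).
\]
For each $s\in[\ell]$, average $K\ell$ fresh probes to obtain vectors $w_i^{(s)}$.
\item For each $i\in J$ with $\max_s\|w_i^{(s)}-w_i^{(1)}\|\le r/8$, output $\hat w_i=w_i^{(1)}$ and remove $i$ from $I$.
\end{enumerate}
\end{algorithm}

The use of random signs in step 2 is in the spirit of Hutchinson's trace estimator \cite{Hut89}.

\begin{lemma}\label{lem:extract}
There is an absolute constant $C_1\ge1$, independent of $\delta$ and $\theta$, with the following property. Suppose that $\eps\le r\le\frac1{25}$ and $\|x_i-b_i\|\le r$ for all $i$. Then with high probability \textsc{extract} uses $\tO(1)$ queries and $\tO(d^4n^{\omega-2})$ further operations, and
\[
 \|\hat w_i-w_i\|\le r/8+C_1(r^2+\eps)\qquad\text{for all }i\in[n].
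\]
\end{lemma}
\begin{proof}
Consider one pass. Let $m=|I|$, let $X$ have columns $(x_i)_{i\in I}$, and let $k$ be the rank of $Z$. By the definition of a cut and the orthonormality of the $b_i$,
\[
 2\sqrt k\le\|ZX\|_F\le\sqrt k+r\sqrt m .
\]
Hence $\|ZX\|_F\le2r\sqrt m$, and $|J|\ge3m/4$. For $i\in J$ we have $\|u_i-b_i\|\le10r$. The matrix $U$ with columns $u_i$ has $\|U\|\le\sqrt6/(1-4r)\le3$.

\emph{Mean and variance.} We have $\sum_{i\ne j}\ip{u_j,b_i}^2=1-\ip{u_j,b_j}^2\le100r^2$. So \eqref{eq:stack} gives
\[
 \cR(u_ju_j^\top)=w_jb_j^\top+E_j,\qquad\|E_j\|_F\le C(r^2+\eps).
\]
The $i$-th vector of a probe equals
\[
 \bar w_i+\sum_{j\in J\setminus\{i\}}\zeta_i\zeta_j\,\cR(u_ju_j^\top)u_i,\qquad\text{where }\bar w_i=\ip{b_i,u_i}w_i+E_iu_i .
\]
Here $\|\bar w_i-w_i\|\le C_1(r^2+\eps)$. Flipping $\zeta_i$ shows that this vector is distributed symmetrically about $\bar w_i$. Its mean squared distance from $\bar w_i$ is $v_i=\sum_{j\in J\setminus\{i\}}\|\cR(u_ju_j^\top)u_i\|^2$, and
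\[
 \sum_{i\in J}v_i\le4\sum_{i\in J}\sum_{j\ne i}\ip{b_j,u_i}^2+2\sum_{j\in J}\|E_jU\|_F^2\le Cr^2m .
\]

\emph{Outputs are accurate.} Condition on $w_i^{(1)}$, and suppose that $\|w_i^{(1)}-\bar w_i\|>r/8$. By symmetry, each $s\ge2$ independently satisfies $\ip{w_i^{(s)}-\bar w_i,\,w_i^{(1)}-\bar w_i}\le0$ with probability at least $\frac12$. For such an $s$ we have $\|w_i^{(s)}-w_i^{(1)}\|>r/8$. So $w_i^{(1)}$ is output with probability at most $2^{1-\ell}$.

\emph{Few passes are needed.} An index $i\in J$ is removed if every $w_i^{(s)}$ is within $r/16$ of $\bar w_i$. By Markov's inequality and a union bound over $s$, this fails with probability at most $256v_i/(Kr^2)$. For large $K$ these probabilities sum to at most $m/4$. Thus each pass halves $|I|$ in expectation, and $O(\log(d/\eps))$ passes suffice with high probability. Each pass uses one cut and $K\ell^2$ probes. Each probe uses one query and $O(1)$ matrix products.
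\end{proof}

\subsection{Putting things together}\label{sec:together}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Choose $\delta$ so that $r_0=\sqrt{10\delta}\le1/(25C_1)$, and require $\eps_0\le r_0/(16C_1)$.

Run \textsc{expose}. On each of its families, run \textsc{search} followed by \textsc{test}, independently $O(\log(d/\eps))$ times. Merge the resulting lists as in step 3 of \textsc{test}. By Lemmas~\ref{lem:expose}, \ref{lem:search} and~\ref{lem:test}, with high probability the merged list has exactly one representative of each index. Up to order and signs, we now hold unit vectors with $\|x_i-b_i\|\le r$ for $r=r_0$.

While $r\ge16C_1\eps$, run \textsc{extract} and replace $x_i$ by the normalized first block of $\hat w_i$. By Lemma~\ref{lem:extract}, the new error is at most
\[
 2\big(r/8+C_1r^2+C_1\eps\big)\le r/2 ,
\]
so we may halve $r$. After $O(\log(1/\eps))$ steps we have $8C_1\eps\le r<16C_1\eps$. One more call gives $\|\hat w_i-w_i\|\le C\eps$.

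The symmetrized second block of $\hat w_i$ is then within $C\eps$ of $\pm a_ia_i^\top$. Diagonalize it to accuracy $\eps$ by Fact~\ref{fact:dense}, and let $\hat a_i$ be the eigenvector whose eigenvalue is largest in absolute value. By the Davis--Kahan theorem, $\hat a_i$ is within $C\eps$ of $\pm a_i$. This last step costs $\tO(nd^\omega)$, which is $\tO(d^4n^{\omega-2})$ because $n\le d^2$ and $2\le\omega\le3$. In total we made $\tO(1)$ calls to the four subroutines.
\end{proof}

\section{Combining \textsc{lift} and \textsc{round}}\label{sec:main}

\begin{algorithm}[\textsc{decompose}]
\emph{Input:} $T,n,\sigma,\mu,\nu,\eps$. Run \textsc{lift} to obtain $G$ and $\cP$. Run the algorithm of Lemma~\ref{lem:round} on them, with the error parameter $C\eps$ from Lemma~\ref{lem:lift}, and return its output. Abort if the operation bound below is exceeded.
\end{algorithm}

\begin{theorem}\label{thm:main}
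There are absolute constants $c,C>0$ such that the following holds. Let $a_1,\dots,a_n\in\R^d$ be $(\sigma,\mu,\nu)$-conditioned unit vectors, let $0<\eps\le c$, and let
\[
 T=\sum_{i=1}^na_i^{\ot4}+E,\qquad\|E\|\le\eps\,\sigma^{3/2}\nu .
\]
With probability at least $1-d^{-10}$, \textsc{decompose} returns unit vectors $\hat a_1,\dots,\hat a_n$ such that, for some permutation $\pi$ of $[n]$,
\[
 \max_{i\in[n]}\ \min_{s\in\{\pm1\}}\|\hat a_{\pi(i)}-s\,a_i\|\le C\eps .
\]
The number of operations is
\[
 \tO\Big(\frac{\sqrt\mu}{\sigma\nu}\;d^4n^{\omega-2}\Big).
\]
\end{theorem}
\begin{proof}
Since $F^\top F\succ0$, we have $n\le d^2$. By Lemma~\ref{lem:lift}, the output of \textsc{lift} satisfies the hypotheses of Lemma~\ref{lem:round} with high probability, provided that $c$ is small enough. That lemma gives the accuracy bound. It makes $\tO(1)$ queries, and Lemma~\ref{lem:lifttime} bounds the cost of each.
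\end{proof}

The time depends only polylogarithmically on $1/\eps$, so a noiseless tensor can be decomposed to any desired precision. Combining the theorem with Lemma~\ref{lem:random} below gives the following.

\begin{corollary}\label{cor:random}
There is an absolute constant $c>0$ such that the following holds with probability $1-o(1)$ over $n=o(d^2/\log d)$ independent uniform unit vectors $a_i\in\R^d$. For every $\eta\in(0,c]$ and every $E$ with $\|E\|\le\eta$, all the $a_i$ can be recovered from $\sum_ia_i^{\ot4}+E$, up to sign and to distance $O(\eta)$, with high probability in $\tO(d^4n^{\omega-2})$ operations.
\end{corollary}

\section{Condition number of random tensors}\label{sec:random}

Constant bounds on the condition numbers of random components, for $d\ll n\le d^2/\polylog d$, appear in \cite[Section 8]{HSS19}. We give a short proof with a better constant. As they do, we use the decoupling method of \cite{Ver12}.

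\begin{lemma}\label{lem:random}
Let $a_1,\dots,a_n$ be independent uniform unit vectors in $\R^d$, with $n=o(d^2/\log d)$. With probability $1-o(1)$ they are $(\sigma,\mu,\nu)$-conditioned, through (N3), with $\sigma=1-o(1)$, $\mu=1+o(1)$ and $\nu=1/\sqrt2-o(1)$.
\end{lemma}

\begin{fact}[{\cite[Section 5]{Tro16}}]\label{fact:psd}
If $S_i$ are independent random positive semidefinite $N\times N$ matrices, then
$\E\|\sum_iS_i\|\le2\|\sum_i\E S_i\|+C\log(2N)\,\E\max_i\|S_i\|$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $M_i=a_ia_i^\top-\Id/d$, and let $u_i\in\R^{d^2}$ be the same object regarded as a vector. Define
\[
 R_i=\big[\,u_i\ot\Id_d,\ \ P_{23}(u_i\ot\Id_d)\,\big]\in\R^{d^3\times2d},\qquad\text{so that}\qquad
 R_i^\top R_j=\begin{pmatrix}\ip{u_i,u_j}\Id&M_jM_i\\ M_jM_i&\ip{u_i,u_j}\Id\end{pmatrix}.
\]
We have $\|R_i\|^2\le2$. The matrix $\E u_iu_i^\top$ is $\frac2{d(d+2)}$ times the projector to traceless symmetric matrices. Hence $\|\sum_i\E R_iR_i^\top\|\le\alpha:=4n/d^2$. For $i\ne j$ we have $\|R_i^\top R_j\|\le2|\ip{a_i,a_j}|+4/d$, so $\E\max_{i\ne j}\|R_i^\top R_j\|^2=O(\log d/d)$.

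Fix a partition $[n]=I\cup J$, and let $R_I$ and $R_J$ be the corresponding concatenations of the $R_i$. Three applications of Fact~\ref{fact:psd} give
\begin{align*}
 \E\|R_J\|^2&\le2\alpha+C\log d,\\
 \E\max_{i\in I}\|R_i^\top R_J\|^2&\le4\alpha+C\log^2d/d,\\
 \E\|R_I^\top R_J\|^2&\le2\alpha\,\E\|R_J\|^2+C\log d\cdot\E\max_{i\in I}\|R_i^\top R_J\|^2=o(1).
\end{align*}
The first uses the summands $R_jR_j^\top$. The second conditions on $R_I$ and uses the block-diagonal summands $\bigoplus_{i\in I}R_i^\top R_jR_j^\top R_i$ for $j\in J$. The third conditions on $R_J$ and uses the summands $R_J^\top R_iR_i^\top R_J$ for $i\in I$.

Let $\zeta$ be the norm of the block matrix $(R_i^\top R_j)_{i,j}$ with its diagonal blocks set to zero. Under a uniformly random partition, each ordered pair $i\ne j$ lies in $I\times J$ with probability $\frac14$. So $\E\zeta\le4\,\E\|R_I^\top R_J\|=o(1)$. Fact~\ref{fact:psd} also gives $\E\|\sum_ia_ia_i^\top\|\le2n/d+C\log d=o(d)$. By Markov's inequality, we may assume that $\zeta=o(1)$ and $\|\sum_ia_ia_i^\top\|=o(d)$.

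The Gram matrix of the $u_i$ is within $\zeta+1/d$ of the identity. Since $\ip{f_i,f_j}=\ip{u_i,u_j}+1/d$, we can take $\sigma=1-o(1)$. For $x\in\R^n$,
\[
 \Big\|\sum_ix_ia_i^{\ot3}\Big\|^2=\Big\|\sum_iu_i\ot x_ia_i\Big\|^2+\frac1d\Big\|\sum_ix_ia_i\Big\|^2\le(1+o(1))\|x\|^2,
\]
so we can take $\mu=1+o(1)$. Finally, let $y=\sum_if_i\ot v_i$ with $v_i\perp a_i$. Expanding $M_jM_i$ and using this orthogonality,
\[
 \ip{y,P_{23}y}=\sum_{i,j}v_i^\top a_ja_j^\top a_ia_i^\top v_j=\sum_{i,j}v_i^\top M_jM_iv_j-\frac1{d^2}\Big\|\sum_iv_i\Big\|^2\le(\zeta+d^{-2})\sum_i\|v_i\|^2 .
\]
As $\sum_i\|v_i\|^2\le\|y\|^2/\sigma$, we conclude that $\|\Gamma y\|^2=\frac12(\|y\|^2-\ip{y,P_{23}y})\ge(\frac12-o(1))\|y\|^2$.
\end{proof}

\begin{thebibliography}{BCPV19}
\small

\bibitem[ADV+25]{ADV25} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.

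\bibitem[AGJ17]{AGJ17} A.~Anandkumar, R.~Ge, and M.~Janzamin. Analyzing tensor power method dynamics in overcomplete regime. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem[BCPV19]{BCPV19} A.~Bhaskara, A.~Chen, A.~Perreault, and A.~Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019. arXiv:1811.12361.

\bibitem[BGKS23]{BGKS23} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.

\bibitem[DDH07]{DDH07} J.~Demmel, I.~Dumitriu, and O.~Holtz. Fast linear algebra is stable. \emph{Numer. Math.} 108, 2007.

\bibitem[DdL+22]{DdL22} J.~Ding, T.~d'Orsi, C.-H.~Liu, D.~Steurer, and S.~Tiegel. Fast algorithm for overcomplete order-3 tensor decomposition. COLT, 2022. arXiv:2202.06442.

\bibitem[DWW25]{DWW25} J.~Dastidar, T.~Weicht, and A.~S.~Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947, 2025.

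\bibitem[GM17]{GM17} R.~Ge and T.~Ma. On the optimization landscape of tensor decompositions. NeurIPS, 2017.

\bibitem[HSS19]{HSS19} S.~B.~Hopkins, T.~Schramm, and J.~Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019. Section numbers refer to arXiv:2203.02790.

\bibitem[Hut89]{Hut89} M.~F.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.} 18, 1989.

\bibitem[JLV23]{JLV23} N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. FOCS, 2023. arXiv:2212.03851.

\bibitem[KKP21]{KKP21} J.~Kileel, T.~Klock, and J.~M.~Pereira. Landscape analysis of an improved power method for tensor decomposition. NeurIPS, 2021. arXiv:2110.15821.

\bibitem[LCC07]{LCC07} L.~De Lathauwer, J.~Castaing, and J.-F.~Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. \emph{IEEE Trans. Signal Process.} 55, 2007.

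\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016. arXiv:1610.01980.

\bibitem[Ope26]{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

\bibitem[Saa03]{Saa03} Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}, second edition. SIAM, 2003.

\bibitem[Sob25]{Sob25} A.~Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. ICALP, 2025.

\bibitem[SS17]{SS17} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017. arXiv:1706.08672.

\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem[Tro16]{Tro16} J.~A.~Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016. arXiv:1506.04711.

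\bibitem[Ver12]{Ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
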